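# A Sharp Tail Threshold for Distributionally Robust Bayesian Linear–Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributionally robust Bayesian control (DRBC), an adversary reweights the prior on an unknown parameter within a Kullback–Leibler (KL) ball. We determine when the linear–quadratic instance of this game has a finite value. For a prior with tails $e^{-|\theta|^p}$, the value is finite exactly when $p\ge\gamma$, where $\gamma\in\mathbb Q\cup\{\infty\}$ is the growth exponent of an algebraic Riccati equation. The threshold is the same for a controller who is told the parameter. To reach the critical case, we construct an adaptive policy of cost $O(1+|\theta|^\gamma)$, with no logarithmic loss, in any dimension and for any input matrix. For generic systems $\gamma$ is $1$ or $\infty$, and a topological obstruction forces $\gamma=\infty$ when there are too many uncertain parameters.

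## 1 Introduction

Blanchet, Cheng, Ling, Liu and Liu (2025) protect a Bayesian controller against a wrong prior by letting an adversary move that prior, once, inside a KL ball. One of their two main examples is a linear–quadratic (LQ) diffusion whose drift matrix is affine in a latent parameter. Their limit theorem for policy evaluation assumes a compactly supported prior, whereas their LQ experiment uses a Gaussian one.

With an unbounded prior, a basic question comes first: *is the value of the game finite?* The adversary can send a little mass very far, to systems that are highly unstable or nearly uncontrollable. The controller must identify such a system while already paying for it. We answer the question with a necessary and sufficient condition.

### 1.1 Our Contributions

- We prove that finiteness is decided by one algebraic exponent of the system, whatever the radius and horizon (Theorem 3.1).
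- We construct one policy that matches any polynomial growth bound on the known-parameter cost, up to a constant. It needs no stabilizing gain, no bound on the drift, and no full actuation (Theorem 3.2).
- We compute the exponent for generic systems and relate it to the Hopf–Stiefel condition (Theorem 3.3). In the dimensions of the experiment of Blanchet et al., the value is generically infinite.

### 1.2 Related Work

The link between KL balls and exponential moments is classical; see Hu and Hong (2013) and Theorem 3.1 of Blanchet et al. (2025). Au (2026) studies finiteness in a portfolio model whose adversary perturbs path laws.

The closest control result is that of Carruth et al. (2022). For the scalar equation $dX=(aX+u)dt+dW$ started at zero, they obtain a bounded competitive ratio over all real $a$; see also Carruth et al. (2024). This gives cost $O(1+|a|)$. We extend that growth bound, though not the pointwise ratio, to all dimensions and to underactuated systems. Chen and Hazan (2021) and Hafshejani and Faradonbeh (2026) also control unknown systems without an initial stabilizer. Our concern is the exact dependence on an unbounded drift at a fixed horizon.

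Several ingredients of our policy are borrowed. Inverse-covariance terms and auxiliary inputs appear in Cohen et al. (2019) and Abeille and Lazaric (2020). Model-based periodic probing appears in Wagenmaker and Jamieson (2020), and blockwise small-ball arguments in Simchowitz et al. (2018). Medveď (1983) studies generic controllability of parametrized families.

## 2 Robust Bayesian LQ Setup

### 2.1 The Control Problem

The state $X_t\in\mathbb R^d$ satisfies
$$dX_t=(A(\theta)X_t+Gu_t)\,dt+\Sigma\,dW_t,\qquad X_0=x_0,$$
where $A(\theta)=A_0+\tilde A(\theta)$ and $\tilde A(\theta)=\sum_{i=1}^m\theta_iA_i$. A policy is a nonanticipating function of the path of $X$. Its cost under drift matrix $A$ is
$$J(u,A)=\mathbb E\Big[\int_0^T(X_t^\top QX_t+u_t^\top Ru_t)\,dt+X_T^\top Q_TX_T\Big].$$

**Assumption 2.1.** The matrix $\Sigma$ is invertible, $G\in\mathbb R^{d\times k}$ has rank $k\ge1$, $Q,R\succ0$, and $Q_T\succeq0$.

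After linear changes of variables, $Q=I$ and $R=I$. Let $J^*(\theta)$ be the optimal cost when $\theta$ is known. For a prior $\mu$, define
$$\mathcal V_\delta=\inf_u\sup_{\mathrm{KL}(\nu\|\mu)\le\delta}\int J(u,A(\theta))\,d\nu,\qquad 
\mathcal V^*_\delta=\sup_{\mathrm{KL}(\nu\|\mu)\le\delta}\int J^*\,d\nu .$$
The DRBC value in the reward convention is $-\mathcal V_\delta$. Clearly $\mathcal V_\delta^*\le\mathcal V_\delta$.

**Definition 2.2.** The prior has *tail exponent* $p>0$ if, for some $C$, its density lies between $C^{-1}e^{-C|\theta|^p}$ and $Ce^{-|\theta|^p/C}$.

### 2.2 The Riccati Exponent

For $r\ge0$, let
$$V_r(y)=\inf\Big\{\int_0^\infty e^{-2rt}(|z|^2+|u|^2)\,dt:\ \dot z=Az+Gu,\ z(0)=y\Big\}.$$
This is finite for all $y$ exactly when $(A-rI,G)$ is stabilizable. In that case $V_r(y)=y^\top P_ry$, where $P_r=P_r(A)\succ0$ is the unique positive semidefinite solution of
$$(A-rI)^\top P+P(A-rI)-PGG^\top P+I=0.\tag{1}$$
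The optimal gain is $K_r=G^\top P_r$, and the eigenvalues of $A-GK_r$ have real part below $r$. The matrix $P_r$ is smooth in $(r,A)$ and nonincreasing in $r$. In the nonstabilizable case we put $\|P_r\|=\infty$.

**Definition 2.3.** The *Riccati exponent* $\gamma\in[0,\infty]$ is the infimum of all $g\ge0$ for which there are $r,C$ with $\|P_r(A(\theta))\|\le C(1+|\theta|)^g$ for every $\theta$.

## 3 The Finiteness Threshold

**Theorem 3.1.** *If $\gamma$ is finite, it is rational and the infimum is attained. For a prior with tail exponent $p$ and any $\delta>0$,*
$$\mathcal V_\delta<\infty\iff\mathcal V^*_\delta<\infty\iff p\ge\gamma .$$

Thus a Gaussian prior gives a finite value exactly when $\gamma\le2$. At $p=\gamma$, a cost bound with even a logarithmic loss would not give the required exponential moment. The next result has no such loss.

**Theorem 3.2.** *Fix $g>0$ and $\rho,C_0\ge1$. There are a policy $u$ and a constant $C$ such that, for every $A\in\mathbb R^{d\times d}$,*
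$$\|P_\rho(A)\|\le C_0(1+\|A\|)^g\quad\Longrightarrow\quad J(u,A)\le C(1+\|A\|)^g .$$

In particular, if $p<\gamma<\infty$, the Bayesian value $\mathcal V_0$ is finite although $\mathcal V_\delta=\infty$ for every $\delta>0$.

A bilinear map is *nonsingular* if it vanishes only when one of its arguments does.

**Theorem 3.3.** *For Lebesgue-almost every $(A_1,\dots,A_m)$ and every $A_0$, we have $\gamma=1$ if $(\tilde A(\omega),G)$ is controllable for all $\omega\ne0$, and $\gamma=\infty$ otherwise. Moreover:*

1. *If $m\le k$ or $k=d$, then $\gamma=1$ almost everywhere.*
2. *If $\binom dj$ is odd for some $k<j\le m$, then $\gamma=\infty$ almost everywhere.*
3. *If $k<d$ and $k<m\le2k$, then $\gamma=1$ on a set of positive measure exactly when a nonsingular bilinear map $\mathbb R^{m+1}\times\mathbb R^{d-k}\to\mathbb R^d$ exists.*

The proofs are in the appendices.

## 4 Policy Construction

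We now describe the policy of Theorem 3.2. It learns on blocks of doubling length. On a block of length $h$, it plans with discount rate $r=h^{\varepsilon-1}$, so it looks only slightly beyond the time scale it has observed. Lemma A.2 shows that this myopia has relative cost $O(h^\varepsilon)$. These losses are summable over all scales, which is why no logarithm appears.

Choose, in this order, a small $\varepsilon>0$, a much smaller $a>0$, a large $L$, and a small $T_0$ with $T/T_0$ an integer. Cut $[0,T]$ into *windows* of length $T_0$. The policy runs successive *attempts* $n=0,1,\dots$, with budgets $M=L^n$. An attempt either reaches the end of the current window or aborts. The next attempt then starts at once.

**Algorithm 1 (one attempt).** The inputs are the budget $M$, the state $x$, and the time $D$ left in the window.

**Listening.** Apply $u=0$ until $|X-x|=1/M$ or time $\min\{D/2,(1+|x|)^{-2}\}$ has elapsed. From this stretch compute
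$$S_0=\int XX^\top dt,\qquad R_0=\|S_0^{-1}\|\Big(1+\|S_0\|+\Big\|\int dX\,X^\top\Big\|\Big).$$
Here $S_0\succ0$ almost surely, because $\Sigma$ is invertible. Cut the rest of the window into blocks of lengths $h_0,2h_0,4h_0,\dots$, using the fewest blocks for which $h_0^{-a}\ge M+|X|^2+R_0^2$. Set $B=0$ and $S=h_0I$.

On each block, of length $h$, do the following.

**(a) Design.** Put $r=h^{\varepsilon-1}$, $\eta=h^{2\varepsilon-1}/M$ and $|z|_*=|S^{-1/2}z|$. Define
$$\hat V(y)=y^\top\hat Py=\inf_{u,w}\int_0^\infty e^{-2rt}\Big(|z|^2+|u|^2+\frac{|w|^2+|z|_*^2}{\eta}\Big)dt,\tag{2}$$
subject to $\dot z=Bz+Gu+w$ and $z(0)=y$. Set $\hat K=G^\top\hat P$.

**(b) Test.** Abort unless
$$\|\hat P\|\le M/h,\qquad\|S^{-1}\|\le M^{1/g}h^{-3},\qquad\|B\|\le2M^{1/g}+h^{-3}.$$

**(c) Probe.** Let $\sigma=h^{-1-3a}$, and let $\chi$ be the characteristic polynomial of $B-G\hat K$. If $\chi$ has a zero on $\operatorname{Re}s=\sigma$, put $\psi=0$. Otherwise choose $s_j=\sigma+\mathrm i\omega_j$, $j\le d$, with rational $\omega_j$, maximizing $|\det(s_j^{i-1}/\chi(s_j))_{i,j}|$ within a factor $2$. Cut the block into $4dk$ equal slots. On odd slots put $\psi=0$. On even slots play, one per slot, the signals
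$$\sqrt{Mh^{a-1}}\cos(\omega_jt)\,e_i,\qquad\sqrt{Mh^{a-1}}\sin(\omega_jt)\,e_i\qquad(j\le d,\ i\le k),$$
with $t$ measured from the start of the slot.

**(d) Run.** Apply $u=-\hat KX+\psi$. Let $U_t$ be the running cost paid so far in the block, plus $\hat V(X_t)$. Cut the block into $\lceil h^{-2}\rceil$ equal cells. At the start of each cell, abort if $U_t>Mh^{-a}$.

**(e) Update.** If the window has not ended, let $S'=\int XX^\top dt$ over the block. Abort if $\operatorname{tr}(S^{-1}S')>1/h$. Otherwise replace $(S,B)$ by
$$S^+=\tfrac14S+S',\qquad B^+=\Big(\tfrac14BS+\int(dX-Gu\,dt)X^\top\Big)(S^+)^{-1}.$$

## 5 Examples

### 5.1 Two-Dimensional Systems

| Dynamics | $\gamma$ | Value under a Gaussian prior |
|---|---|---|
| $\dot z_1=z_2,\quad\dot z_2=\theta z_1+u$ | $3/2$ | finite |
| $\dot z_1=\theta z_1+z_2,\quad\dot z_2=u$ | $3$ | infinite |
| $\dot z_1=\theta_1z_1+\theta_2z_2+u,\quad\dot z_2=0$ | $2$ | finite (critical) |

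The second system is controllable for every $\theta$, yet its value is infinite.

To check the first two rows, put $\lambda=|\theta|^{1/2}$ and $\lambda=|\theta|$, respectively. In the variables $(z_1,z_2/\lambda,u/\lambda^2)$ and time $\lambda t$, the system is a fixed controllable one, so $\|P_0\|=O(\lambda^3)$. For $\theta>0$, the vector $v=(1,1/\lambda)$ is a left eigenvector with eigenvalue $\lambda$. Multiplying (1) by $P_r^{-1}$ on both sides gives $2(\lambda-r)v^\top P_r^{-1}v\le|G^\top v|^2=\lambda^{-2}$, which is the matching lower bound.

In the third row, freezing the state costs $O(|\theta|^2)$. For $\theta_1=0$ and $z(0)=e_2$, the identity $\theta_2t=z_1(t)-\int_0^tu$ gives the lower bound.

### 5.2 The Ten-Dimensional Experiment

Take $d=10$ and $k=5$. By Theorem 3.3, the value under a Gaussian prior is generically finite for $m\le5$. It is finite on a set of positive measure for $m=6,7$, by octonion multiplication. It is generically infinite for $m\ge8$, because $\binom{10}8=45$ is odd.

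The experiment of Blanchet et al. has $m=10$, and here a direct check is available. Suppose the last rows of $A_1,\dots,A_{10}$ are linearly independent, as they generically are. Then the last row of $A(\theta)$ can be made equal to $\lambda e_{10}^\top$ for any $\lambda$. That coordinate is unactuated, so $\gamma=\infty$.

We have not checked their particular random draw. The conclusion concerns the population objective and does not contradict their finite-sample results.

## 6 Conclusion and Future Work

Robust Bayesian LQ control has a finite value exactly when the tail exponent of the prior is at least the Riccati exponent. The need to learn does not move this threshold. Our constants are not meant to be practical, and degenerate noise and semidefinite state costs remain open.

## Appendix A: Preliminary Results

Norms of signals are $L^2$ norms. We write $\lesssim$ for an inequality up to a constant.

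**Lemma A.1.** *Let $F$ have order at most $d+2$, with eigenvalues of real part at most $\alpha\ge0$. For any matrix $H$, put $f(s)=He^{Fs}y$. Let $\mathcal R_t$ be the operator $v\mapsto\int_0^\cdot e^{F(\cdot-s)}Gv(s)\,ds$ on $L^2[0,t]$. For $0<t\le t'$ and $0<\beta\le1/t$, with constants depending only on $d$,*
$$|f(t)|^2\lesssim\frac{e^{2\alpha t}}t\int_0^t|f|^2,\qquad\int_0^{t'}|f|^2\lesssim e^{2\alpha t'}\Big(\frac{t'}t\Big)^C\int_0^t|f|^2,$$
$$\int_0^\infty e^{-2(\alpha+\beta)s}|f|^2\lesssim(\beta t)^{-C}\int_0^t|f|^2,\qquad\|H\mathcal R_{t'}\|\lesssim e^{2\alpha t'}\Big(\frac{t'}t\Big)^C\|H\mathcal R_t\|.$$
*If $\alpha t\le1/4$, then $\|H\mathcal R_t\|\asymp\sup_{\operatorname{Re}s\ge1/t}\|H(s-F)^{-1}G\|$.*

*Proof.* Replacing $F$ by $F-\alpha I$ reduces the four inequalities to $\alpha=0$. If $F$ has order $n$, Cayley–Hamilton for $e^{F\tau}$ gives
$$f(s)=\sum_{j=1}^nc_j(\tau)f(s-j\tau),\qquad\sum_j|c_j(\tau)|\le2^n.$$
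Averaging over $\tau\in(0,t/n]$ proves the first inequality. Gronwall's lemma then gives the second, and summing over intervals of length $1/\beta$ gives the third.

For the fourth, split the input into pieces of duration $t/2$. The response to each piece is bounded using $\|H\mathcal R_t\|$ for time $t$. It is a free response during the second half of that time, so the second inequality controls it afterward.

In the last claim, Plancherel's theorem gives $\lesssim$. For the converse, feed in $e^{\mathrm i\omega s}v\mathbf 1_{[0,t]}(s)$. Evaluate the Laplace transform of the output at $1/t+\mathrm i\omega$, and bound it by the fourth inequality. ∎

Completing the square in (1) shows that, along $\dot z=Az+Gu$,
$$\tfrac d{dt}V_r(z)=2rV_r(z)-|z|^2-|u|^2+|u+K_rz|^2.\tag{3}$$

**Lemma A.2.** *Suppose $P_r$ is finite.*

1. *For $r'\ge r$, we have $|(K_r-K_{r'})y|^2\le2d(r'-r)V_r(y)$. This holds for any input matrix and any positive definite state weight.*
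2. *If $\dot z=Az+Gu+w$, then*
$$V_r(z(0))^{1/2}\le\Big(\int_0^\infty e^{-2rt}(|z|^2+|u|^2)\Big)^{1/2}+\|P_r\|^{1/2}\int_0^\infty e^{-rt}|w|.$$

*Proof.* Let $F_r=A-rI-GK_r$, and let $\mathcal W$ solve $F_r\mathcal W+\mathcal WF_r^\top+GG^\top=0$. Equation (1) gives $F_rP_r^{-1}+P_r^{-1}F_r^\top+GG^\top\preceq0$, so $\mathcal W\preceq P_r^{-1}$.

Differentiating (1) in $r$ gives $F_r^\top P_r'+P_r'F_r=2P_r$. Hence
$$\operatorname{tr}(G^\top P_r'G)=-2\operatorname{tr}(P_r\mathcal W)\ge-2d.$$
Thus $\Delta=P_r-P_{r'}$ satisfies $0\preceq\Delta\preceq P_r$ and $\operatorname{tr}G^\top\Delta G\le2d(r'-r)$. Part 1 follows from $|G^\top\Delta y|^2\le\operatorname{tr}(G^\top\Delta G)\,y^\top\Delta y$.

For part 2, subtract from $(z,u)$ the optimal responses to the impulses $w(t)\,dt$. What remains is an undisturbed trajectory from $z(0)$. Apply Minkowski's inequality. ∎

We also use four standard facts.

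- **(F1)** For a continuous local martingale $\mathcal M$ starting at zero and $\lambda>0$, we have $\sup_t(\mathcal M_t-\frac\lambda2\langle\mathcal M\rangle_t)\le b/\lambda$ with probability at least $1-e^{-b}$.
- **(F2)** Fix $S\succ0$, and integrate up to a bounded stopping time, with $S'=\int XX^\top dt$. With probability at least $1-e^{-b}$,
$$\Big\|\int dW\,X^\top(S+S')^{-1/2}\Big\|^2\le d\log\det(I+S^{-1}S')+2b.$$
This follows by mixing exponential supermartingales with a Gaussian law, as in Abbasi-Yadkori et al. (2011).
- **(F3)** A Gaussian element $Y$ of a Hilbert space satisfies $\|Y\|^2\le b\,\mathbb E\|Y\|^2$ with probability at least $1-Ce^{-cb}$.
- **(F4)** The $H^\infty$ norm of a stable, strictly proper system of order $d$ is at most $2d$ times its Hankel norm (Glover, 1984, Section 9). The Hankel norm is the norm of the map from past inputs to future outputs.

## Appendix B: Proof of Theorem 3.2

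Fix $A$ satisfying the hypothesis, and write
$$N=C_0(1+\|A\|)^g,\quad V=V_\rho,\quad K=K_\rho,\quad F=A-GK,\quad v=u+KX.$$
The operator $\mathcal R_t$ now refers to this $F$. We track
$$\Phi_t=N+\int_0^t(|X|^2+|u|^2)\,ds+V(X_t).$$

Constants never depend on $A$, $M$ or $h$. Until Section B.4 they do not depend on $L$ or $T_0$. Constants in exponents such as $h^{C\varepsilon}$ and $h^{Ca}$ depend only on $d$. Since $h\le T_0$ is small, positive powers of $h$ absorb constants and logarithms.

In Sections B.1–B.3 we condition on the start of one attempt. Within a block, time starts at zero and the initial state is $x$. We put
$$E=A-B,\qquad Z=\|ES^{1/2}\|^2,$$
so that $|Ez|^2\le Z|z|_*^2$. Note that $\|\psi\|^2\le Mh^a$.

### B.1 Arbitrary Blocks

We will use (F1) and (F2) at most $Ch^{-2}$ times in a block. Block lengths are geometric. A union bound therefore gives a random variable $\zeta\ge1$ with an exponential tail such that all these uses hold with $b=\zeta+C\log(1/h)$. We include the use of (F2), with $S=I$ and $b=\zeta$, during listening.

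That use gives $\|A\|^2\lesssim R_0^2\zeta$, so $Z\lesssim\zeta$ in the first block. The update satisfies
$$(A-B^+)S^+=\tfrac14ES-\Sigma\int dW\,X^\top .$$
By (F2) and the test in (e), $\sqrt{Z^+}\le\frac12\sqrt Z+C\sqrt{\zeta+\log(1/h)}$. Hence, in every block,
$$Z\lesssim\zeta+\log(1/h).\tag{4}$$

Put $q=12/a$. The symbol $\xi$ denotes any variable of the form $C(\zeta+\zeta')^Ce^{CT_0\zeta}$, where $\zeta'\ge0$ is defined in Section B.3 and has all moments bounded. For small $T_0$, we have $\mathbb E\xi^{2q}\le C$.

For $r'\ge r$, let $\hat V_{r'}$ and $\hat K_{r'}$ come from (2) with discount $r'$. An optimal trajectory for that problem is a trajectory of $A$ with disturbance $w-Ez$. Lemma A.2(2) and Cauchy–Schwarz give
$$V_{r'}\le(1+\kappa)^2\hat V_{r'},\qquad\kappa^2=h^\varepsilon(1+Z)N/M.\tag{5}$$

**Lemma B.1.** *Until a block ends or aborts,*
$$\Phi_t\le e^{Ch^\varepsilon}\Big(\Phi_0+\xi Nh^{\varepsilon/2}+\min\{\|v\|^2,\ \xi Mh^{-a}\}\Big).$$

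*Proof.* We may assume that at least one cell is run. By Itô's formula,
$$d\Phi\le(|v|^2+C\Phi)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\lesssim N\Phi\,dt .$$
Apply (F1) with $\lambda=h^{-1/2}/N$, then Gronwall's lemma. This gives the bound with $\|v\|^2$.

For the other bound, use the Riccati equation of (2), test (b), and the inequality $2X^\top\hat PEX\le\eta Z|\hat PX|^2+|X|_*^2/\eta$. They give
$$dU\le\big(Ch^{-2}(1+Z)U+|\psi|^2+CM/h\big)dt+d\hat{\mathcal M},\qquad d\langle\hat{\mathcal M}\rangle\lesssim(M/h)U\,dt.\tag{6}$$
Each cell that is run has length at most $h^3$ and starts with $U\le Mh^{-a}$. Applying (F1) in each cell with $\lambda=1/(Mh)$, and then (4), yields $U_t\le\xi Mh^{-a}$.

Lemma A.2(1) gives $|v|^2\le2|u+K_rX|^2+4drV(X)$. Itô's formula for $V_r$ and (5) give
$$\int_0^t|u+K_rX|^2\le(1+\kappa)^2U_t+\mathcal M'_t,\qquad d\langle\mathcal M'\rangle\lesssim N\Phi\,dt.$$
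We have $\kappa^2U_t\le\xi Nh^{\varepsilon/2}$ and $rh=h^\varepsilon$. Conclude by (F1) and Gronwall's lemma as before. ∎

### B.2 Good Blocks

Let $\pi(y)=\int_0^h|e^{Ft}y|_*^2\,dt$. Call a block *good* if, at its start,
$$Z\le h^{-a},\qquad\Phi\le Mh^{-2a},\tag{7}$$
$$\pi(y)\le h^{-1-a}|y|^2\ \text{ for all }y,\qquad\pi(x)+M\|S^{-1/2}\mathcal R_h\|^2\le h^{-1/4}.\tag{8}$$
Define the error form $\Delta(y)=h^{\varepsilon/4}V(y)+Mh^{1/2}\pi(y)$.

**Lemma B.2.** *In a good block, $\hat V\le V+\Delta$, and*
$$\int_0^h|(\hat K-K)e^{Ft}y|^2dt\lesssim\Delta(y),\qquad\|(\hat K-K)\mathcal R_h\|\lesssim h^{\varepsilon/8}.\tag{9}$$
*If also $M^{1/g}\ge1+\|A\|$, then test (b) is passed.*

*Proof.* **Values.** Let $\beta=h^\varepsilon r$ and $r'\in[r,2r]$. Let $z$ be the trajectory of $A$ from $y$ under the gain $K_{r'-\beta}$. By (3) and Lemma A.2(1), on $[0,h]$ we have $z=e^{Ft}y+\mathcal R_h\tilde v$ with $\|\tilde v\|^2\lesssim V(y)$. Thus
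$$\int_0^h|z|_*^2\lesssim\pi(y)+h^{-1/4}V(y)/M .$$
By Lemma A.1, passing to the infinite integral with discount $r'$ loses a factor $(\beta h)^{-C}=h^{-2C\varepsilon}$. Use $z$ in (2) with $w=Ez$. Since $(1+Z)/\eta\le Mh^{1-3\varepsilon}$, for small $\varepsilon$ we obtain
$$\hat V_{r'}\le V_{r'-\beta}+\Delta.\tag{10}$$
This includes the first assertion.

**Gains.** Now take $z=e^{Ft}y$ and $y'=z(h)$. Throughout $[0,h]$, we have $V(z)\lesssim V(y)$ and $\Delta(z)\lesssim\Delta(y)$. By telescoping, some $r'\in[r,2r]$ satisfies
$$V_{r'-\beta}(y')-V_{r'}(y')\le h^\varepsilon V(y').$$
Complete the square in (2) along $z$, with $u=-Kz$ and $w=Ez$. Then use (10) at $y'$, and use (5) at $y$, where $\kappa\le h^{\varepsilon/4}$. This gives
$$\int_0^he^{-2r't}|(\hat K_{r'}-K)z|^2\le\int_0^he^{-2r't}(|z|^2+|u|^2)+e^{-2r'h}V_{r'}(y')-V_{r'}(y)+C\Delta(y).$$
By (3), the right side equals $\int_0^he^{-2r't}|(K_{r'}-K)z|^2+C\Delta(y)$. By Lemma A.2(1), this is $O(\Delta(y))$. The same lemma, applied to (2), gives
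$$\int_0^h|(\hat K-\hat K_{r'})z|^2\lesssim rh\,(V+\Delta)(y)\lesssim\Delta(y).$$
This proves the first bound in (9).

**Response operator.** A state reached from zero within time $h$, by an input $v$ of unit energy, has $V\lesssim1$ by (3). It has $\pi\lesssim h^{-1/4}/M$ by (8) and Lemma A.1. Hence it has $\Delta\lesssim h^{\varepsilon/4}$.

Consider the system $(F-I/h,\,G,\,\hat K-K)$, and split a unit past input into intervals of length $h$. By the bound just proved and Lemma A.1, the $j$th interval contributes $O(e^{-j/2}h^{\varepsilon/8})$ to the future output. So the Hankel norm is $O(h^{\varepsilon/8})$, and (F4) gives the second bound in (9).

**The test.** From $\hat V\le V+\Delta$ we get $\|\hat P\|\le M/h$. Let $\mathcal W=\int_0^\infty e^{-2t/h}e^{Ft}e^{F^\top t}dt$. Its Lyapunov equation gives $\operatorname{tr}\mathcal W^{-1}=2d/h-2\operatorname{tr}F$. The eigenvalues of $F-\rho I$ are eigenvalues of the Hamiltonian matrix of (1), so $|\operatorname{tr}F|\lesssim1+\|A\|$. By (8),
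$$\|S^{-1}\|\le\operatorname{tr}(S^{-1}\mathcal W)\,\|\mathcal W^{-1}\|\lesssim M^{1/g}h^{-2-a}.$$
Together with $\|E\|^2\le Z\|S^{-1}\|$, this verifies the other two inequalities in (b). ∎

Put $\Lambda=\lceil\log^2(1/h)\rceil$. In the next lemma we continue the block to its end, ignoring aborts. Then $X$ is Gaussian, conditionally on the start of the block.

**Lemma B.3.** *In a good block, with conditional probability at least $1-Ce^{-c\Lambda}$, all the following hold:*

- *$\|v\|^2\le Mh^{a/2}$ and $\operatorname{tr}(S^{-1}S')\le1/h$;*
- *$U_t\le2\Phi_t+M$ at the start of every cell;*
- *condition (8) holds for the next block.*

*Proof.* Write $X=Y+\mathcal R_hv'$, where $v'=(K-\hat K)X=v-\psi$ and
$$Y_t=e^{Ft}x+(\mathcal R_h\psi)(t)+\int_0^te^{F(t-s)}\Sigma\,dW_s .$$
By (9), $\|v'\|\le2\|(K-\hat K)Y\|$. Therefore
$$\mathbb E\|v'\|^2\lesssim\Delta(x)+h^{\varepsilon/4}\|\psi\|^2+h\max_{|y|=1}\Delta(y)\lesssim Mh^{\varepsilon/8}.\tag{11}$$
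It follows that $\mathbb E\|v\|^2\lesssim Mh^a$. By (8) and Lemma A.1, both $\mathbb E\operatorname{tr}(S^{-1}S')$ and $\sup_{t\le h}\mathbb E\pi(X_t)$ are $O(h^{-1/4})$. The first two items follow from (F3), a union bound over cells, and $\hat V\le V+\Delta$. We prove the third in three steps.

**Step 1: the probe uses the right frequencies.** On $\operatorname{Re}s=\sigma$, put $\mathcal T=(s-F)^{-1}$. Cauchy–Schwarz, Lemma A.1 and (7)–(9) give
$$\|E\mathcal T\|\lesssim h^{a/2},\qquad\|E\mathcal TG\|\lesssim M^{-1/2}h^{-1/8-a/2},$$
$$\|(\hat K-K)\mathcal T\|\lesssim M^{1/2}h^{1/4},\qquad\|(\hat K-K)\mathcal TG\|\lesssim h^{\varepsilon/8}.$$
Since $B-G\hat K=F-E-G(\hat K-K)$,
$$\frac{\chi(s)}{\det(s-F)}=\det\begin{pmatrix}I+E\mathcal T&E\mathcal TG\\(\hat K-K)\mathcal T&I+(\hat K-K)\mathcal TG\end{pmatrix}.$$
The diagonal blocks are close to the identity, and the product of the off-diagonal norms is small. So this ratio has modulus in $[1/2,2]$.

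Fix $w\in\mathbb R^d$ and let $f(s)=w^\top(s-F)^{-1}G$. Its entries have the form $p(s)/\det(s-F)$ with $\deg p<d$. By Cramer's rule and the choice of the $s_j$, we have $|p/\chi|\le2\sum_j|(p/\chi)(s_j)|$ on the line. With Lemma A.1, this gives
$$\max_j|f(s_j)|\gtrsim\sup_{\operatorname{Re}s=\sigma}|f(s)|\gtrsim h^{Ca}\|w^\top\mathcal R_h\|.\tag{12}$$

**Step 2: expected excitation.** Let $\Gamma=\mathbb E\int_0^hYY^\top dt$. On each odd slot, $w^\top\mathbb EY$ is a free response. By Lemma A.1, its norm there controls its continuation over the next slot. Hence $\|w^\top\mathbb EY\|$ controls the zero-initial-state response to each probe signal on its own slot. Through the first slot, it also controls $\|w^\top e^{F\cdot}x\|$.

Let $\phi_j$ be the row vector of responses to $e^{\mathrm i\omega_jt}$ in the $k$ input channels. Its Laplace transform at $s_j$ is $f(s_j)/\sigma$. Cauchy–Schwarz and Lemma A.1 give $\int_0^{1/\sigma}|\phi_j|^2\gtrsim|f(s_j)|^2/\sigma$. A slot is longer than $1/\sigma$. Using (12) and adding the noise covariance, we obtain
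$$w^\top\Gamma w\gtrsim\int_0^h|w^\top e^{Ft}x|^2+h\int_0^h|w^\top e^{Ft}|^2+Mh^{Ca}\|w^\top\mathcal R_h\|^2.\tag{13}$$

**Step 3: observed excitation.** Divide $[0,h]$ into $\Lambda$ equal intervals. Let $\tau^2$ be the expected squared norm contributed to $w^\top Y$, on one interval, by the noise of that interval.

A Gaussian element $\mathcal Y$ with any mean and with covariance trace $\tau^2$ satisfies $\mathbb Ee^{-\|\mathcal Y\|^2/\tau^2}\le3^{-1/2}$. Successive conditioning therefore gives
$$\mathbb P(\|w^\top Y\|\le\tau)\le e\,3^{-\Lambda/2}.$$
By Lemma A.1 and (F3), $\|w^\top(Y-\mathbb EY)\|\le\Lambda^C\tau$ outside an event of probability $Ce^{-c\Lambda}$. Combining these bounds gives $\|w^\top Y\|^2\ge\Lambda^{-C}w^\top\Gamma w$.

Also $\|\Gamma^{-1/2}Y\|^2\le d\Lambda$, by (F3). A net of size $\Lambda^C$ on the ellipsoid $w^\top\Gamma w=1$ thus makes the lower bound simultaneous in $w$.

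Choose $a$ so that $Ca\le\varepsilon/16$ in (13). By (11) and (F3), the term $\mathcal R_hv'$ is then negligible, and
$$S^+\succeq S'\succeq\Lambda^{-C}\Gamma .$$
Apply (13) to the columns of $\Gamma^{-1/2}$, and extend the time interval using Lemma A.1. We get
$$h\int_0^{2h}\|\Gamma^{-1/2}e^{Ft}\|^2\lesssim1,\qquad M\|\Gamma^{-1/2}\mathcal R_{3h}\|^2+\mathbb E\int_0^{2h}|\Gamma^{-1/2}e^{Ft}X_h|^2\lesssim h^{-Ca}.$$
One more use of (F3) gives (8) for the next block. ∎

### B.3 One Attempt

Let $\Phi$ and $\Phi^+$ be the values of $\Phi_t$ at the start and end of the attempt. Let $\ell$ be the length of the longest block in which a cell is run, or zero if there is none.

**Lemma B.4.**

1. *We have $\sqrt{\Phi^+}\le\big(1+\xi(\ell^{\varepsilon/2}+M^{-1})\big)\sqrt\Phi+\xi\sqrt M$.*
2. *If $\|A\|\ge6M^{1/g}$, then $\ell^4\le\xi/\|A\|$.*
3. *If $M^{1/g}\ge1+\|A\|$, an abort implies $D^{-a}\le\xi(1+\Phi/M)$.*
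4. *The expected terminal cost paid in this attempt is $O(MD^{-4})$.*

*Proof.* Call a good block *typical* if the conclusions of Lemma B.3 hold. Let $\zeta'$ be the largest $1/h$ among the good blocks reached that are not typical, or zero if there are none. All its moments are bounded, since $e^{-c\Lambda}$ decays faster than every power of $h$.

Listening increases $\Phi$ by at most $1+3\Phi/M$. The first block satisfies (8) if it satisfies (7) and $h\|A\|^2\le1$. Indeed, then $\|e^{Ft}\|\le2$ on $[0,h]$, while $S=hI$ and $M+|x|^2\le h^{-a}$.

Let $h_*$ be the length of the first block, if any, that is not both good and typical. Before it, Lemma B.1 gives $\Phi_t\le\xi(\Phi+M)$. If that block is not typical, has $Z>h^{-a}$, or is the first block and has $h\|A\|^2>1$, then $1/h_*\le\xi$. The only remaining possibility is that it starts with $\Phi_t>Mh^{-2a}$. In all cases,
$$h_*^{-2a}\le\xi(1+\Phi/M).\tag{14}$$

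For part 1, sum Lemma B.1 over the geometric block lengths. The blocks before $h_*$ contribute $O(M)$ through the minimum. The others contribute at most $\xi Mh_*^{-a}\le\xi\sqrt{M(\Phi+M)}$. Since $N\le\Phi$, the claim follows.

For part 2, passing (b) implies $\|A\|\le3M^{1/g}+(1+Z)h^{-3}$. Now use (4).

For part 3, an abort in or after the block of length $h_*$ is covered by (14). A good and typical block passes (b) and (e). It can abort in (d) only if $Mh^{-a}<2\Phi_t+M\le\xi(\Phi+M)$. Since $h\le D$, the claim follows.

For part 4, the last block has $h\ge D/4$. Condition on the start of its last cell. The calculation behind (6) shows that the eigenvalues of $A-G\hat K$ have real part at most $Ch^{-2}(1+Z)$. On this cell, the mean of $X$ is the output of an autonomous linear system of order $d+2$. Applying Lemma A.1 to the mean and to the noise kernel gives
$$\mathbb E|X_T|^2\lesssim e^{ChZ}h^{-3}\,\mathbb E\int_{\text{cell}}|X|^2\lesssim e^{ChZ}Mh^{-3-a},$$
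where the second step uses (6). Take expectations, using (4). ∎

### B.4 Summing over Attempts

Let $\Phi_n,M_n,D_n$ refer to the start of attempt $n$, with $\Phi_n$ frozen once time $T$ is reached. Let $n_0$ be the first index with $M_n^{1/g}\ge1+\|A\|$. Then $M_{n_0}\asymp N$ and $n_0\lesssim\log(2+\|A\|)$.

For all but boundedly many $n<n_0$, parts 1 and 2 of Lemma B.4 give
$$\big\|\sqrt{\Phi_{n+1}}\big\|_{L^{2q}}\le\big(1+C\|A\|^{-\varepsilon/8}+CL^{-n}\big)\big\|\sqrt{\Phi_n}\big\|_{L^{2q}}+CL^{n/2}.$$
The remaining indices each lose a constant factor. Since $\Phi_0\lesssim N$, we obtain $\|\Phi_{n_0}\|_{L^q}\lesssim N$.

Let $w_n=M_n(1+\Phi_n/M_n)^q$ if attempt $n$ takes place, and $w_n=0$ otherwise. For $n\ge n_0$, part 3 and Markov's inequality give
$$\mathbb P(\text{abort}\mid\text{past})\le CD_n^{12}(1+\Phi_n/M_n)^q.\tag{15}$$
Part 1 gives $\Phi_{n+1}/M_{n+1}\le\xi(1+\Phi_n/M_n)/L$. Hence, with $C$ independent of $L$ and $T_0$,
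$$\mathbb E[w_{n+1};\text{abort}\mid\text{past}]\le CL(T_0^{12}+L^{-q})w_n,\qquad\mathbb E[w_{n+1}\mid\text{past}]\le CLw_n.$$

Choose $L$, then $T_0$, so that the first coefficient is at most $1/2$. Multiply $w_n$ by $(4CL)^{j}$, where $j$ is the number of unfinished windows. The expectation of the product contracts by $3/4$ at each step. Thus
$$\sum_{n\ge n_0}\mathbb Ew_n\lesssim N.$$
In particular, there are finitely many attempts almost surely. By part 1, the running cost satisfies $\mathbb E\Phi_T\lesssim N$.

It remains to bound the terminal cost. By part 4, it suffices to show that $\sum_n\mathbb E[M_nD_n^{-4}]\lesssim N$, where the sum runs over attempts that take place. After a completed window, $D_{n+1}=T_0$. After an abort, at least one cell of the last block remains, so $D_{n+1}\gtrsim D_n^3$. For $n\ge n_0$, inequality (15) therefore gives $\mathbb E[M_{n+1}D_{n+1}^{-4}]\lesssim\mathbb Ew_n$, and these terms sum to $O(N)$.

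For $n\le n_0$, we show that every negative moment of $D_n$ is bounded. If $\|A\|$ is bounded, then so is $n_0$, and $D_{n+1}\gtrsim D_n^3$ suffices. The same inequality handles the boundedly many final indices to which part 2 does not apply. It remains to treat large $\|A\|$ and the attempts covered by part 2.

We count only the loss due to their blocks; the time spent listening is treated below. The blocks of one attempt last at most $2\ell$. Test (b) and (4) give $\ell^4\lesssim\zeta/\|A\|$.

To make this accounting uniform, we fix one further detail of Algorithm 1. **Listening in attempt $n$ is stopped no later than time $\min\{D/2,\,2^{-n-3}T_0\}$.** All estimates above are unchanged, since they used only an upper bound on its duration. The total listening time is now at most $T_0/4$.

Let $\Omega_0$ be the event that each attempt covered by part 2 has $\zeta\le\|A\|^{1/2}$. Its complement has probability at most $Cn_0e^{-c\|A\|^{1/2}}$. On $\Omega_0$, the blocks of these attempts last $O(n_0\|A\|^{-1/8})\le T_0/4$ in total. So $D_n\ge T_0/2$ throughout them.

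Off $\Omega_0$, a polynomial bound is enough. The last step of Lemma B.2 shows, for any budget, that a good block has $\|S^{-1}\|\lesssim(1+\|A\|)h^{-2-a}$. It therefore passes (b) whenever $h\le(1+\|A\|)^{-2}$. Repeating the proof of part 3, any abort implies
$$D_n^{-1}\le(1+\|A\|)^2+\big(\xi(1+\Phi_n/M_n)\big)^{1/a}.$$
Combine this with $D_{n+1}\gtrsim D_n^3$ and the moment bound on $\Phi_n$. Taking $T_0$ smaller if necessary, that bound holds with $2q$ in place of $q$. We obtain $\mathbb ED_n^{-8}\lesssim(1+\|A\|)^C$ for all $n\le n_0$. Cauchy–Schwarz now bounds $\mathbb E[D_n^{-4};\Omega_0^c]$ by a constant.

Only the fourth negative moment is needed, and we have shown that $\mathbb ED_n^{-4}\lesssim1$ for $n\le n_0$. Since $\sum_{n\le n_0}M_n\lesssim N$, the proof is complete. ∎

## Appendix C: Proof of Theorem 3.1

We use two facts from Bochnak et al. (1998). Sets defined by polynomial inequalities and quantifiers are semialgebraic. A semialgebraic function of $t$ is either eventually zero or asymptotic to $ct^b$, with $c\ne0$ and $b$ rational.

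**Attainment.** Suppose $\gamma<\infty$. For large $r$, the function
$$f(r,t)=1+\sup_{|\theta|\le t}\|P_r(A(\theta))\|$$
is finite, and it is semialgebraic by (1). Thus $f(r,t)\sim c_rt^{\gamma_r}$, with $\gamma_r$ rational and nonincreasing in $r$.

The graph of $f$ lies in the zero set of a nonzero polynomial. For all but finitely many $r$, its specialization is nonzero, so two of its monomials must have equal order as $t\to\infty$. This leaves finitely many possible values of $\gamma_r$. Hence $\gamma_r=\gamma$ for large $r$.

**Sufficiency.** Suppose $p\ge\gamma$. Every matrix $A$ in the family has a parameter with $|\theta|\lesssim1+\|A\|$. So Theorem 3.2 applies with $g=p$ and gives $J(u,A(\theta))\lesssim(1+|\theta|)^p$. For large $\lambda$ and every $\nu$ in the ball, the entropy inequality yields
$$\int J\,d\nu\le\lambda\delta+\lambda\log\int e^{J/\lambda}d\mu<\infty .$$

**Necessity.** Suppose $\mathcal V^*_\delta<\infty$. If $\mathrm{KL}(\nu\|\mu)=b<\infty$, the mixture $(\delta\nu+b\mu)/(\delta+b)$ belongs to the ball. Hence $\int J^*d\nu\le\lambda(\delta+b)$, where $\lambda=\mathcal V^*_\delta/\delta$. Take $d\nu\propto e^{\min(J^*,n)/\lambda}d\mu$ and let $n\to\infty$. This gives
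$$\int e^{J^*/\lambda}d\mu\le e^\delta.\tag{16}$$

Let $\Pi_s(\theta)$ be the deterministic LQ value matrix with horizon $s$ and no terminal cost, and put $\Pi=\Pi_{T/2}$. The classical LQ formula gives
$$J^*(\theta)\ge\int_0^T\operatorname{tr}(\Sigma^\top\Pi_s\Sigma)\,ds\gtrsim\|\Pi(\theta)\|.$$
View an optimal trajectory for $\theta'$ as a disturbed trajectory for $\theta$. The argument of Lemma A.2(2) yields
$$\|\Pi(\theta)\|^{1/2}\le\|\Pi(\theta')\|^{1/2}\big(1+C|\theta-\theta'|\,\|\Pi(\theta)\|^{1/2}\big).$$
If $b=\|\Pi(\theta)\|\ge1$, then $\|\Pi\|\ge b/4$ on a ball of radius $cb^{-1/2}$ about $\theta$. By (16),
$$b^{-m/2}\exp\big(cb/\lambda-C(1+|\theta|)^p\big)\lesssim1.$$
Hence $\|\Pi(\theta)\|\lesssim(1+|\theta|)^p$ for every $\theta$.

Fix a rational $g\ge p$. For $t\ge1$, let $b=Ct^g$ bound $\|\Pi\|$ on $|\theta|\le t$. The optimal trajectory from $y$ has $|z(s)|^2\le4b|y|^2/T$ at some time $s\in[T/4,T/2]$. Restart it there, and repeat. If $e^{-rT/2}\,4b/T\le1/2$, the resulting geometric series gives $\|P_r\|\le2b$.

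Consequently the semialgebraic function
$$r(t)=\inf\{r\ge0:\ \|P_r(A(\theta))\|\le2Ct^g\text{ for all }|\theta|\le t\}$$
is $O(\log t)$. It is therefore bounded as $t\to\infty$, so one discount rate works for all $\theta$. Thus $\gamma\le g$, and letting $g\downarrow p$ gives $\gamma\le p$. ∎

## Appendix D: Proof of Theorem 3.3

Suppose first that $(\tilde A(\omega),G)$ is controllable for all $\omega\ne0$. By compactness and continuity, $P_0(A(\theta)/|\theta|)$ is bounded for large $|\theta|$. Rescaling time gives $P_0(A(\theta))\preceq|\theta|P_0(A(\theta)/|\theta|)$. A large discount handles bounded $\theta$, so $\gamma\le1$.

Closed-loop stability gives $\operatorname{tr}(G^\top P_rG)\ge\operatorname{tr}A(\theta)-dr$. Hence $\gamma\ge1$ whenever $\operatorname{tr}A_1\ne0$.

Now let $\mathcal N=\ker G^\top$. The pair $(\tilde A(\omega),G)$ is uncontrollable exactly when $\tilde A(\omega)^\top$ has a nonzero invariant subspace $\mathcal L\subset\mathcal N$. For $1\le j\le d-k$, define on $S^{m-1}\times\mathrm{Gr}_j(\mathcal N)$
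$$s(\omega,\mathcal L)=\operatorname{proj}_{\mathcal L^\perp}\tilde A(\omega)^\top|_{\mathcal L},\qquad t(\omega,\mathcal L)=\operatorname{tr}\big(\operatorname{proj}_{\mathcal L}\tilde A(\omega)^\top|_{\mathcal L}\big).$$
At each point, $(s,t)$ is a surjective linear function of $(A_1,\dots,A_m)$. By parametric transversality, for almost every tuple both $s$ and $(s,t)$ are transverse to zero. The zero set of $s$ is then a manifold of dimension
$$m-1+j(d-k-j)-j(d-j)=m-1-jk,\tag{17}$$
and is empty if this number is negative.

If this manifold is nonempty, $t$ does not vanish identically on it. Replacing $\omega$ by $-\omega$ if needed, we find a transverse zero with $t>0$. By the implicit function theorem, it persists when $\tilde A(\omega)$ is replaced by $\tilde A(\omega)+A_0/b$, for all large $b$. The family $A(\theta)$ therefore has uncontrollable eigenvalues with arbitrarily large real part, and $\gamma=\infty$. This proves the dichotomy, and (17) proves part 1.

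For the other parts, consider the bilinear map
$$\mathbb R^{m+1}\times\mathcal N\to\mathbb R^d,\qquad((\omega,\lambda),y)\mapsto\tilde A(\omega)^\top y-\lambda y.\tag{18}$$
It is nonsingular exactly when $s$ has no zero with $j=1$. The Hopf–Stiefel theorem (Shapiro, 2000, Chapter 12) states that a nonsingular bilinear map $\mathbb R^b\times\mathbb R^c\to\mathbb R^d$ forces $\binom dj$ to be even whenever $d-c<j<b$. Taking $b=m+1$ and $c=d-k$ proves part 2.

Finally, let $m\le2k$. By (17), only $j=1$ can occur generically. So, almost everywhere, $\gamma=1$ exactly when (18) is nonsingular. Every nonsingular bilinear map of this size takes the form (18) after a linear change of target coordinates. Nonsingularity is an open condition, which proves part 3. ∎
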